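# Online Order Promising and Customer Selection from a Sample: Subadditive Costs in Any Arrival Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supplier must promise each arriving customer one option from a finite menu, such as a due date, a plant, or a refusal. It later keeps all of its promises at minimum cost. We assume only that this cost is nondecreasing and subadditive. An adversary fixes a population of customers. Each one is independently shown in advance as a historical record with probability at least $p$, where $p\le 1/2$ is known. The others arrive in an order that the adversary picks after seeing the sample.

We give a deterministic algorithm whose expected cost is $O(\rho)$ times the offline optimum for the population, where $\rho=p^{-1}\ln^2 m$ and $m$ is the total number of options. Every algorithm has ratio $\Omega(\rho/\ln^2\rho)$, provided $p\ge m^{-c}$ for an absolute constant $c>0$. For accept/reject decisions with a common rejection cost per customer, the optimal ratio is $\Theta(1/p)$, and the upper bound does not depend on the number of customers. If rejection costs vary by a known factor $\Delta$, the optimal ratio for fixed $p$ is $\Theta(\log\Delta/\log\log\Delta)$. The algorithms take exponential time.

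*Key words:* supply chain management; online optimization; customer selection; available-to-promise

## 1. Introduction

A make-to-order supplier answers its customers long before it plans production. It tells each one whether the order is taken and when it will be delivered. Under economies of scale, the cost of that answer depends on orders that have not yet arrived.

Elmachtoub and Levi (2016) modeled the accept/reject version of this problem as *online customer selection*. Without any forecast, they obtained small constant competitive ratios for submodular production costs. They did the same for lot sizing, joint replenishment and facility location under a common per-unit rejection cost. Each of their production bounds uses the structure of the particular problem. They also suggested using the model to make counteroffers, and showed that no constant ratio is possible in general when selection and production overlap.

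This raises a basic question: how well can a supplier commit online if economies of scale are all it knows about the structure of its costs? We express economies of scale as *subadditivity*, meaning that serving two groups together costs no more than serving them separately. We let the supplier choose among any finite set of answers, and call the resulting problem *online order promising*.

At this level of generality some data is needed, as our lower bounds show. We give the supplier a random sample of the customer population, such as last season's order book. The supplier is told nothing about the order in which the other customers will arrive.

### 1.1. Contributions

We determine the optimal competitive ratio in three settings, exactly or nearly in order of growth. The upper bounds hold for every nondecreasing subadditive cost, and the lower bounds are over that class. Below, $N$ is the population size, $m\ge N$ is the total number of options, $p\le1/2$ is the sampling rate, and $\rho=p^{-1}\ln^2m$.

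| Decision | Upper bound | Lower bound |
|---|---|---|
| Arbitrary finite menus | $O(p^{-1}\log N\log m)=O(\rho)$ | $\Omega(\rho/\ln^2\rho)$ if $p\ge m^{-c}$ |
| Accept or reject, common rejection cost | $88/p$ | $\Omega(1/p)$ |
| Accept or reject, rejection costs within a known factor $\Delta$ | $O\big(\frac{\log\Delta}{p\log\log\Delta}\big)$ | $\Omega\big(\frac{\log\Delta}{\log\log\Delta}\big)$ |

The upper bounds allow the arrival order to depend on the sample and on all of the algorithm's random choices. The lower bounds use a fixed, known order and a known cost function.

The first row comes from a structural fact that does not involve costs. Take any offline planning rule. An online supplier can divide its customers into polylogarithmically many batches, for fixed $p$, so that each batch receives exactly the promises that the rule would give it on some subpopulation. This one statement covers due-date quotation, delivery slots, multiple suppliers, and overlapping selection and production.

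The second row shows that in the accept/reject model with a common rejection cost, the logarithms disappear. One season of data then gives a constant ratio for every subadditive production cost.

Both algorithms use one quadratic potential, which we call *energy*. Its expectation is at most one, and its final upper bound does not depend on the arrival order. The algorithms are designed so that turning a customer away forces the potential to grow.

These results concern information rather than computation. The algorithms evaluate exponentially large sums, and the constants are not optimized. Because they use a sample, they complement the data-free guarantees of Elmachtoub and Levi rather than imply them.

### 1.2. Literature Review

Elmachtoub and Levi (2015) obtain polylogarithmic ratios for online selection problems that have suitable cost sharing mechanisms. Our first algorithm descends from the Copycat Algorithm of Elmachtoub and Levi (2016), which follows an offline solution for the customers seen so far.

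Online algorithms with a sample were introduced by Kaplan et al. (2020, 2022). Argue et al. (2022) treat Steiner tree, facility location and load balancing in this model. Gupta et al. (2024) obtain a ratio of $O(p^{-1}\log(MN))$ for set cover with $M$ sets, and Hebbar et al. (2026) study covering problems further. A general subadditive cost is a set cover cost with exponentially many sets, so a bound of order $\log M$ is no better than linear in $N$ here.

The closest result on selection is that of MacRury et al. (2026). They obtain the ratio $2+\sqrt2$ from one sample per request when the production cost is a metric tour, and they allow unequal penalties. We know of no published polylogarithmic bound for general subadditive costs in our model.

For maximization, Rubinstein (2016) handles arbitrary downward-closed constraints with known distributions. He tracks the probability that the current selection can be completed, and our energy plays a similar role using only a sample. Chawla and Dang (2026) prove a single-sample prophet inequality for subadditive valuations. Our adversary is the almighty adversary of Feldman et al. (2016), against which OpenAI (2026) gives a single-sample guarantee for matroids.

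Several tools are borrowed. Lemma 2 is a variant of Parseval's identity for biased product measures (see O'Donnell 2014). The vanishing argument in Lemma 5 adapts the signed kernel with which Li (2026), building on Friedgut (2008), solved the fractional version of Talagrand's discrete convexity problem. What we add is a version computed from a sample, with parameters chosen online. The lower bounds use the secret sharing scheme of Shamir (1979) and the standard bound on list sizes for Reed–Solomon codes.

## 2. General Model

**Costs.** There is a population $U$ of $N\ge2$ customers with distinct identifiers. Customer $u$ has a menu of $d_u\ge1$ options, and $m=\sum_u d_u$. A *promise* is a pair $(u,o)$ with $o$ in the menu of $u$. An *assignment* on $S\subseteq U$ contains one promise for each customer in $S$.

Keeping the promises in an assignment $\sigma$ costs $F(\sigma)\ge0$, with $F(\emptyset)=0$. We assume that $F$ is nondecreasing under inclusion, and that
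$$F(\sigma\cup\tau)\le F(\sigma)+F(\tau)$$
for assignments on disjoint sets. Let $\mathrm{OPT}(W)$ be the least cost of an assignment on $W$. This function is also nondecreasing and subadditive.

**Information.** After $U$ is fixed, each customer $u$ is independently placed in the *sample* $H$ with probability $p_u\ge p$. The supplier sees the customers in $H$ and knows $p\in(0,1/2]$. It need not know $N$, $m$ or the $p_u$.

The *actual* customers $X=U\setminus H$ then arrive one at a time. Each must receive an irrevocable promise on arrival. The supplier can evaluate $F$ on assignments to customers it has seen, including those in $H$. It pays $F$ of its final assignment on $X$.

An algorithm is *$\alpha$-competitive* if, for every population,
$$\mathbb E\Big[\max_{\text{orders of }X}\ \text{cost of the algorithm}\Big]\le\alpha\,\mathrm{OPT}(U).$$
The expectation is over $H$ and the algorithm's random choices.

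Suppose that all $p_u\le1/2$. Then $X$ can be coupled to contain a uniformly random subset $W$ of $U$. Since $\mathrm{OPT}(U)\le \mathrm{OPT}(W)+\mathrm{OPT}(U\setminus W)$, we get $\mathrm{OPT}(U)\le2\,\mathbb E\,\mathrm{OPT}(X)$. So our upper bounds then also hold against the optimum for the actual customers, at the loss of a factor of two. Our lower bounds take $p_u=p$ and hold for both benchmarks.

### 2.1. Model Applications

Suppose the customers of two seasons form independent Poisson processes with the same unknown finite intensity. Conditional on their union, each belongs to the earlier season independently with probability $1/2$. This is the model with $p=1/2$.

EXAMPLE 1 (CUSTOMER SELECTION). Every menu is {accept, reject}. Accepting $\mathcal A$ and rejecting $\mathcal R$ costs $P(\mathcal A)+\sum_{u\in\mathcal R}r_u$. The production cost $P$ is subadditive whenever two production plans can be run side by side. This includes lot sizing, joint replenishment, facility location, and metric vehicle routing with an unlimited fleet. The sum of rejection costs may also be replaced by a nondecreasing subadditive third-party tariff.

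EXAMPLE 2 (COUNTEROFFERS). The options are the due dates or delivery slots that a customer will take, each with a discount. The cost is the sum of the discounts plus the cost of the cheapest plan meeting the promised dates, where plans can again be run side by side.

EXAMPLE 3 (ONLINE PRODUCTION). A customer's options are rejection and the periods between its arrival and its due date. The cost consists of one setup per period used, plus holding and rejection costs. Here the promises fix the production plan, so selection and production may overlap.

## 3. Algorithms

### 3.1. Energy

Let $g:2^U\to\mathbb R$. For $I,T\subseteq X$, define
$$\bar g(I)=2^{-|H|}\sum_{A\subseteq H}g(I\cup A),\qquad D_Tg=\sum_{I\subseteq T}(-1)^{|T\setminus I|}\,\bar g(I).$$
Thus $\bar g(I)$ averages $g$ over $I$ together with a random half of the sample, and $D_Tg$ is the mixed difference of $\bar g$ in the customers of $T$. For $\kappa>0$ and $J\subseteq X$, the *energy* of $g$ on $J$ is
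$$\mathcal E_\kappa(g,J)=\sum_{T\subseteq J}\kappa^{|T|}(D_Tg)^2 .$$
The energy uses only the values of $g$ on subsets of $H\cup J$. It is nondecreasing in $J$, and its square root is a seminorm in $g$.

Write $g^x(W)=g(W\cup\{x\})$.

LEMMA 1. *For $x\in X\setminus J$, we have $\mathcal E_\kappa(g,J\cup\{x\})=\mathcal E_\kappa(g,J)+\kappa\,\mathcal E_\kappa(g^x-g,J)$.*

*Proof.* For $T\subseteq J$ we have $D_{T\cup\{x\}}g=D_T(g^x-g)$. Split the defining sum according to whether its index contains $x$. □

The next lemma is the only place where the randomness of the sample enters the upper bounds.

LEMMA 2. *Suppose each $u\in U$ is independently placed in $H$ with probability $p_u$, in $J$ with probability $q_u$, and in neither otherwise. Suppose that $\kappa q_u\le p_u/4$ for all $u$. Then every fixed $g:2^U\to[0,1]$ satisfies $\mathbb E\,\mathcal E_\kappa(g,J)\le1$.*

*Proof.* View $g$ as a vector in $\bigotimes_{u\in U}\mathbb R^2$. Then $D_Tg=\langle g,\bigotimes_u w_u\rangle$, where $w_u=(\frac12,\frac12)$ for $u\in H$, $w_u=(-1,1)$ for $u\in T$, and $w_u=(1,0)$ otherwise.

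Squaring and summing over $T$ gives $\mathcal E_\kappa(g,J)=g^\top(\bigotimes_uQ_u)g$. Here $Q_u$ is the positive semidefinite matrix of the quadratic form
$$Q_u(a,b)=\begin{cases}(a+b)^2/4,&u\in H,\\ a^2+\kappa(b-a)^2,&u\in J,\\ a^2,&\text{otherwise.}\end{cases}$$
By independence, the expected energy is $g^\top(\bigotimes_u\mathbb EQ_u)g$. The assumption on $q_u$ gives
$$\mathbb EQ_u(a,b)\le(1-p_u)a^2+\frac{p_u}4\big((a+b)^2+(b-a)^2\big)=\Big(1-\frac{p_u}2\Big)a^2+\frac{p_u}2b^2 .$$
Tensor products preserve the semidefinite order between positive semidefinite matrices. Hence the expected energy is at most $\mathbb E\,g(W)^2$, where $W$ contains each $u$ independently with probability $p_u/2$. This is at most one. □

### 3.2. BatchCopy Algorithm

The first algorithm handles arbitrary menus. For each $W\subseteq U$, let $\pi(W)$ be an optimal assignment on $W$. Ties are broken by a fixed rule that ignores both the arrival order and membership in $H$. For an assignment $\sigma$ on $S$, define
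$$g_\sigma(W)=\mathbf 1\big[\sigma\subseteq\pi(S\cup W)\big].$$
This function records whether the offline plan makes the promises $\sigma$ when the customers in $W$ are also present.

The algorithm keeps a list of *batches*. A batch is a pair $(\sigma,J)$, where $\sigma$ contains the promises it has made and $J$ contains the customers it has passed on. A new batch is $(\emptyset,\emptyset)$. Set $\kappa=p/4$.

> **BatchCopy Algorithm.** Offer the current customer $x$ to the batches in order, opening a new batch if the list runs out. Batch $(\sigma,J)$ takes $x$ if some option $o$ satisfies
> $$\mathcal E_\kappa\big(g_{\sigma\cup\{(x,o)\}},J\big)\ \ge\ \frac{\mathcal E_\kappa(g_\sigma,J)}{4d_x^2}.\tag{1}$$
> In that case, promise such an option and add $(x,o)$ to $\sigma$. Otherwise add $x$ to $J$ and pass it to the next batch.

The test involves only customers already seen. Since $\pi(S\cup W\cup\{x\})$ gives $x$ exactly one option,
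$$\sum_o g_{\sigma\cup\{(x,o)\}}=g_\sigma^x.\tag{2}$$
A new batch has $g_\emptyset\equiv1$ and energy one. By (2), some option has $\bar g_{\{(x,o)\}}(\emptyset)\ge1/d_x$. So a new batch always takes the first customer offered to it.

### 3.3. SignedPair Algorithm

The second algorithm is for customer selection with a common rejection cost $r>0$. The production cost $P$ is nondecreasing and subadditive, with $P(\emptyset)=0$.

First solve the offline problem on the sample, and let $A_H$ be its accepted set. Define
$$\mu=|H\setminus A_H|,\qquad \beta=\lceil P(A_H)/r\rceil,\qquad g_b(W)=\mathbf 1[P(W)\le br]\quad(b=0,1,2,\dots).$$
For $z\in\mathbb R^X$, let
$$\Psi(z)=\sum_{T\subseteq X}(D_Tg_\beta)^2\prod_{u\in T}(-z_u).$$
This polynomial is affine in each coordinate. Only subsets of the support of $z$ contribute, so it can be evaluated when $z$ is supported on customers already seen. Every subset of $A_H$ has $g_\beta=1$, and therefore
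$$\Psi(0)=\bar g_\beta(\emptyset)^2\ge4^{-\mu}.\tag{3}$$

The algorithm has $k=\lceil 8(1-p)/p\rceil$ *desks*. Every customer receives an independent, uniformly random desk label. Each desk keeps two vectors $z^1,z^2$, both initially zero. Below, $e_x$ is the unit vector of $x$, and $\operatorname{sgn}(0)=1$.

> **SignedPair Algorithm.** If the production cost of all arrivals so far, including the current customer $x$, is at most $r$, accept $x$. Otherwise send $x$ to its desk, and define $\delta_1,\delta_2$ by
> $$\Psi(z^i+te_x)=(1+\delta_it)\,\Psi(z^i).$$
> Number the two vectors so that $|\delta_1|\le|\delta_2|$.
> - If $|\delta_1|\le1/2$, accept $x$. Set $z^1_x=1$ and $z^2_x=2\operatorname{sgn}\delta_2$.
> - If $|\delta_1|>1/2$, reject $x$. Set $z^i_x=2\operatorname{sgn}\delta_i$ for $i=1,2$.

Each update multiplies $\Psi(z^i)$ by at least $1/2$. Both values therefore stay positive, and the $\delta_i$ are well defined.

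## 4. Subadditive Cost Problems with Online Order Promising

### 4.1. Bounding Production Costs

We first bound the cost of one batch, and then the number of batches.

LEMMA 3. *If a batch $(\sigma,J)$ has taken $a$ customers and passed on $j$, then*
$$\mathcal E_\kappa(g_\sigma,J)\ge(4m^2)^{-a}(1+p/16)^j.$$
*Moreover, $\sigma\subseteq\pi(W)$ for some $W\subseteq U$, and so $F(\sigma)\le\mathrm{OPT}(U)$.*

*Proof.* The energy starts at one. By (1), taking a customer divides it by at most $4m^2$.

Suppose the batch passes on $x$, and write $\|g\|=\mathcal E_\kappa(g,J)^{1/2}$ for the current $J$. All $d_x$ options fail (1). By (2) and the triangle inequality, $\|g_\sigma^x\|<\|g_\sigma\|/2$. Hence $\|g_\sigma^x-g_\sigma\|>\|g_\sigma\|/2$. By Lemma 1, the energy is multiplied by at least $1+\kappa/4=1+p/16$.

This proves the inequality. In particular the energy is positive, so $g_\sigma$ is not identically zero. Thus $\sigma\subseteq\pi(W)$ for some $W$, and $F(\sigma)\le\mathrm{OPT}(W)\le\mathrm{OPT}(U)$. □

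LEMMA 4. *There is a random variable $\Lambda$, depending only on $H$, such that BatchCopy opens at most $1+\Lambda\ln N$ batches in every arrival order. It satisfies $\mathbb E\Lambda\le111\,p^{-1}\ln m$.*

*Proof.* Let
$$G=\sum_\sigma m^{-|\sigma|}\,\mathcal E_\kappa(g_\sigma,X),$$
where the sum is over all assignments on all subsets of $U$. The empty assignment gives $G\ge1$. Each $g_\sigma$ is fixed before the sample is drawn, and $\kappa(1-p_u)\le p_u/4$. So Lemma 2, with $J=X$, gives
$$\mathbb EG\le\sum_\sigma m^{-|\sigma|}=\prod_u(1+d_u/m)\le e .$$

Consider a batch that takes $a\ge1$ customers and passes on $j$. Its energy is at most $\mathcal E_\kappa(g_\sigma,X)\le m^aG$. We also have $\ln(1+p/16)\ge p/17$. Lemma 3 therefore gives
$$j\le\frac{17}p\big(a\ln(4m^3)+\ln G\big).$$
It follows that $a+j\le\Lambda a$, where
$$\Lambda=1+\frac{17}p\big(\ln(4m^3)+\ln G\big).$$

Every batch thus takes at least a $1/\Lambda$ fraction of the customers offered to it. Batch number $i$ is offered at most $Ne^{-(i-1)/\Lambda}$ customers, so it is opened only if $i\le1+\Lambda\ln N$. Finally, Jensen's inequality gives $\mathbb E\ln G\le1$, and the bound on $\mathbb E\Lambda$ follows from $m\ge2$. □

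By subadditivity, the total cost is at most the sum of the batch costs. Lemmas 3 and 4 give the first main result.

THEOREM 1. *For every nondecreasing subadditive cost $F$ and all finite menus, BatchCopy is $(1+111\,p^{-1}\ln N\ln m)$-competitive with a sample of rate at least $p$.*

The number of batches and the containment $\sigma\subseteq\pi(W)$ were obtained for an arbitrary rule $\pi$. They therefore also apply to hard constraints on resources that can be duplicated.

For example, suppose each order must be loaded onto a truck on arrival. Assume that single orders are feasible loads, that subsets of feasible loads are feasible, and that $N$ is known. Let the options be truck numbers $1,\dots,N$, let $\pi$ use as few trucks as possible, and give each batch its own trucks. The expected fleet size is then $O(p^{-1}\log^2N)$ times the minimum for $U$. Online graph coloring with a sample is a special case.

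### 4.2. A Nearly Matching Lower Bound

We define costs by specifying *runs*, each of which can keep a given set of promises. Every single promise is also a run. The cost of an assignment is the least number of runs that cover it. Any such cost is nondecreasing and subadditive.

THEOREM 2. *There is an absolute constant $c>0$ such that the following holds for all large $m$ and all $p\in[m^{-c},1/2]$. On instances with at most $m$ options in total, every randomized algorithm has competitive ratio $\Omega(\rho/\ln^2\rho)$, where $\rho=p^{-1}\ln^2m$. This holds even if the cost function and the arrival order are known.*

*Proof.* The construction has $s$ classes of customers. Each class will need about $s/p$ runs, and no run will be of much use to two classes.

**Parameters.** Fix an integer $s\ge2$, and let
$$B=\lceil s/p\rceil,\qquad \delta=\frac1{Bs},\qquad \gamma=\frac4{\delta^2}.$$
Choose primes $\ell\in[10B,20B]$ and $q\in[B\gamma^s,2B\gamma^s]$.

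Class $j\in\{1,\dots,s\}$ has $n_j=B\gamma^{s-j}$ positions, divided into consecutive blocks of length $B$. Positions are ordered by class, and the actual customers arrive in this order. The number of positions after class $j$ is $n_{>j}\le2n_j/\gamma=\delta^2n_j/2$. Identify the positions with distinct elements of $\mathbb F_q$. Let $i(u)\in\{1,\dots,B\}\subset\mathbb F_\ell$ be the index of $u$ in its block.

**Customers and runs.** A *scenario* $\omega$ gives each position $u$ a label $a_u\in\mathbb F_q$ and a polynomial $f_u$ over $\mathbb F_\ell$ of degree at most $20s$. The customer at $u$ is described by its position, its label, and the values $f_v(i(u))$ for all earlier $v$ in its block. Its options are all pairs $(f,y)$, where $f$ is such a polynomial and $y\in\mathbb F_q$.

Let $M_j^\omega$ be the polynomial over $\mathbb F_q$ whose $n_{>j}$ coefficients are the labels after class $j$, with $M_s^\omega=0$. There is one run for each scenario $\omega$. For every class $j$ and position $u$ in it, this run keeps the promise $(f_u,M_j^\omega(u))$ to the customer that $\omega$ places at $u$.

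Draw the true scenario uniformly, and let $U$ be its customers. Then $\mathrm{OPT}(U)=1$. By averaging, it suffices to bound the expected cost of a deterministic algorithm.

**Few promises match later customers.** Call an actual customer $u$ *matched* if its promised polynomial $f$ satisfies $f(i(v))=f_u(i(v))$ for some later actual customer $v$ in its block.

Condition on $u$ being actual. Since $pB\le2s$, Markov's inequality shows that its block has more than $20s$ sampled customers with probability at most $1/10$. Otherwise, the algorithm has seen at most $20s$ values of $f_u$ when it answers $u$. Each unseen value $f_u(i(v))$ is then conditionally uniform. Hence $u$ is matched with probability at most $1/10+B/\ell\le1/5$.

**Few labels are predicted.** For $j<s$, let $\mathcal L_j$ be the set of polynomials $M$ of degree less than $n_{>j}$ such that $M(u)$ equals the promised symbol $y$ for at least $\delta n_j$ actual customers $u$ of class $j$.

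We claim that $|\mathcal L_j|<2/\delta$. Two distinct polynomials in $\mathcal L_j$ agree at fewer than $\delta^2n_j/2$ positions. If there were $2/\delta$ of them, then by inclusion–exclusion their agreement sets would have a union of size greater than
$$\frac2\delta\cdot\delta n_j-\frac2{\delta^2}\cdot\frac{\delta^2n_j}2=n_j,$$
which is impossible.

Call an actual customer $u$ *predicted* if, for some earlier class $j$, some polynomial in $\mathcal L_j$ has $a_u$ as its coefficient for position $u$. These lists are fixed before $a_u$ is revealed. So, given that $u$ is actual, it is predicted with probability at most $2s/(\delta q)\le1/10$.

**Counting runs.** Give weight $1/n_j$ to each customer of class $j$ who is actual, unmatched and unpredicted. Give all other customers weight zero. The expected total weight is at least $(1-p)\frac7{10}s\ge s/3$.

We show that each run covers promises of total weight at most $2/B$. This is clear for a single promise, so consider the run of a scenario $\omega'$.

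Suppose it covers the promises to $u$ and to a later customer $v$ in the same block. Then the polynomial promised to $u$ is the one that $\omega'$ assigns to $u$. Also, $\omega'$ describes $v$ correctly, so this polynomial takes the true value at $i(v)$. Hence $u$ is matched. The run therefore covers at most one customer of positive weight per block, which is weight at most $1/B$ per class.

Now let $j$ be the first class in which the run covers at least $\delta n_j$ promises. The earlier classes, or all classes if there is no such $j$, contribute at most $s\delta=1/B$. Class $j$ contributes at most $1/B$. If $j<s$, then $M_j^{\omega'}\in\mathcal L_j$. Every later customer covered by the run has its true label in $\omega'$, so it is predicted and has weight zero.

This proves the bound of $2/B$. The expected cost is therefore at least $sB/6\ge s^2/(6p)$.

**Size.** There are at most $B\gamma^s$ customers, each with $\ell^{20s+1}q$ options. The logarithm of the total number of options is thus at most $Cs\ln(s/p)$ for an absolute constant $C\ge1$. Take $s=\lfloor\ln m/(C\ln\rho)\rfloor$. Then $s/p\le\rho$, so there are at most $m$ options. With $c=1/(4C)$, we have $s\ge2$ for large $m$. Finally, $s^2/(6p)=\Omega(\rho/\ln^2\rho)$. □

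For fixed $p$, Theorems 1 and 2 show that the optimal ratio is $\log^2m$ up to a factor of order $(\log\log m)^2$. The construction uses large menus, and we do not claim that Theorem 1 is tight for menus of bounded size.

## 5. Subadditive Cost Problems with Online Customer Selection

### 5.1. Bounding Production and Rejection Costs

We now analyze one desk of SignedPair. The next lemma shows that a nonzero value of $\Psi$ certifies a cheap production plan.

LEMMA 5. *If $\Psi(z)\ne0$, then $P(\{u:z_u=1\})\le2\beta r$. Consequently, the customers accepted at one desk have production cost at most $4\beta r$.*

*Proof.* Write $g=g_\beta$. Substitute
$$(D_Tg)^2=\sum_{I,I'\subseteq T}(-1)^{|I|+|I'|}\bar g(I)\bar g(I')$$
into the definition of $\Psi$, and sum over $T\supseteq I\cup I'$. This gives
$$\Psi(z)=\sum_{I,I'\subseteq X}(-1)^{|I|+|I'|}\,\bar g(I)\bar g(I')\prod_{u\in I\cup I'}(-z_u)\prod_{u\in X\setminus(I\cup I')}(1-z_u).$$
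Some term is nonzero. For that term, the last product forces $\{u:z_u=1\}\subseteq I\cup I'$.

Since $\bar g(I)>0$, some superset of $I$ has production cost at most $\beta r$. Hence $P(I)\le\beta r$, and likewise $P(I')\le\beta r$. The first claim follows from monotonicity and subadditivity. For the second, every customer accepted at the desk has coordinate one in $z^1$ or in $z^2$, and $\Psi$ is positive at both vectors. □

LEMMA 6. *Let $J$ be the set of actual customers with a given desk label. In every arrival order, that desk rejects at most $2\mu+\log_2\mathcal E_2(g_\beta,J)$ customers.*

*Proof.* Consider the product $\Psi(z^1)\Psi(z^2)$. An acceptance multiplies it by
$$(1+\delta_1)(1+2|\delta_2|)\ge(1-|\delta_1|)(1+2|\delta_1|)\ge1,$$
because $|\delta_1|\le1/2$. A rejection multiplies it by $(1+2|\delta_1|)(1+2|\delta_2|)>4$. By (3), the product is at least $4^j16^{-\mu}$ after $j$ rejections.

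Both vectors are supported on $J$ and have entries of absolute value at most two. Hence $\Psi(z^i)\le\mathcal E_2(g_\beta,J)$. Comparing the two bounds gives $2^j4^{-\mu}\le\mathcal E_2(g_\beta,J)$. □

These lemmas give the second main result.

THEOREM 3. *For every nondecreasing subadditive production cost and a common rejection cost per customer, SignedPair is $(88/p)$-competitive with a sample of rate at least $p$.*

*Proof.* Suppose first that $\mathrm{OPT}(U)<r$. The offline solution then rejects nobody, so $P(U)=\mathrm{OPT}(U)<r$. The algorithm accepts everyone by its first rule and pays $P(X)\le\mathrm{OPT}(U)$.

Now suppose that $r\le\mathrm{OPT}(U)$. The customers accepted by the first rule cost at most $r$ in total. Fix a desk, and let $J$ be as in Lemma 6. Because $\beta$ depends on the sample, we average over its possible values. Let
$$G=\sum_{b\ge0}2^{-b-1}\,\mathcal E_2(g_b,J).$$
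Each customer lies in $J$ with probability $(1-p_u)/k\le p/8$. Lemma 2 applies with $\kappa=2$, so $\mathbb EG\le1$ and $\mathbb E\log_2G\le0$.

We have $\log_2\mathcal E_2(g_\beta,J)\le\beta+1+\log_2G$. By Lemmas 5 and 6, in every arrival order the desk's production and rejection costs total at most
$$4\beta r+r(2\mu+\beta+1+\log_2G)\le5\,\mathrm{OPT}(H)+6r+r\log_2G .$$
Here we used $\beta r\le P(A_H)+r$ and $\mathrm{OPT}(H)=P(A_H)+\mu r$.

The right side does not depend on the order, and its expectation is at most $11\,\mathrm{OPT}(U)$. By subadditivity, summing over the desks gives the ratio $11k+1$. Since $k\le8/p-7$, this is at most $88/p$. □

### 5.2. A Matching Lower Bound

THEOREM 4. *For every $p\le1/2$, there is a nondecreasing subadditive production cost with a common rejection cost for which every randomized algorithm has competitive ratio $\Omega(1/p)$. This holds even for a known arrival order.*

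*Proof.* Let $L=\lfloor1/p\rfloor$. There are $L$ classes, which arrive in order. Each class has $L$ groups of $s$ positions. Put $t=\lfloor2ps\rfloor$ and $r=1/(Ls)$.

Call the sample *typical* if it contains at most $\min(t,2s/3)$ positions of every group. By the law of large numbers, we can choose $s$ so that this has probability at least $1/2$. Choose a prime $q>\max(s,L^L)$.

A scenario picks one *special* group $h_j$ in each class $j$. It also gives each group in class $j$ a polynomial over $\mathbb F_q$ of degree at most $t$, whose constant term encodes $(h_1,\dots,h_{j-1})$. The $i$th customer of a group is described by its position and by the value of the group's polynomial at $i$.

The run of a scenario serves all of that scenario's customers outside its special groups. Every single customer is also a run. Let $P$ be the least number of runs needed. Draw the true special groups and all nonconstant coefficients independently and uniformly. Rejecting the special groups shows that $\mathrm{OPT}(U)\le1+Lsr=2$.

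We claim that any run serves at most $3s$ customers of the true special groups. Suppose it serves more than $t$ of them in class $j$. Its scenario then has the true polynomial for that group, and hence the true $h_1,\dots,h_{j-1}$. So it serves no special customer of an earlier class. Thus at most one class contributes more than $t$, and the total is at most $s+Lt\le3s$.

Now fix the algorithm's random choices, and condition on a typical set of sampled positions. Each later polynomial is seen at no more than $t$ nonzero points, and those values are uniform whatever its constant term is. Hence $h_j$ is uniform given everything seen by the end of class $j$.

Each accepted customer is therefore special with probability $1/L$. By the claim, expected production cost is at least $1/(3Ls)$ per accepted customer. Each rejected customer costs $1/(Ls)$. There are at least $L^2s/3$ actual customers, so the conditional expected cost is at least $L/9$. The competitive ratio is at least $L/36$. □

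### 5.3. Including Unequal Rejection Costs

Suppose the rejection costs are positive and lie within a factor $\Delta$ of one another. Under a common per-unit rejection cost, $\Delta$ is the ratio of the largest order quantity to the smallest.

THEOREM 5. *For nondecreasing subadditive production costs and known $\Delta\ge16$, there is an $O\big(p^{-1}\log\Delta/\log\log\Delta\big)$-competitive algorithm. For every $p\le1/2$, every randomized algorithm has competitive ratio $\Omega(\log\Delta/\log\log\Delta)$ on this class.*

*Proof.* **Upper bound.** Fix $\gamma\ge2$, and round each rejection cost up to a power of $\gamma$. At most $\log_\gamma\Delta+2$ values occur. Run a separate copy of SignedPair on the customers of each value.

Let $(\mathcal A^*,\mathcal R^*)$ be an optimal solution for $U$, and restrict it to the population of each copy. By Theorem 3 and subadditivity, the expected cost is at most
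$$\frac{88}p\Big((\log_\gamma\Delta+2)\,P(\mathcal A^*)+\gamma\sum_{u\in\mathcal R^*}r_u\Big).$$
Taking $\gamma=\ln\Delta/\ln\ln\Delta$ gives the claim.

**Lower bound.** Let $L\ge2$ be the largest integer with $L^{2L}\le\Delta$. The customers are the nodes of a complete $L^2$-ary tree with depths $0,\dots,L-1$. A node at depth $i$ has rejection cost $L^{-2i}$. Deeper nodes arrive first.

Each internal node independently marks one uniformly random child. The mark is revealed only with the node that made it. A node conflicts with every node in the subtree rooted at its marked child. Let $P(A)$ be the least number of conflict-free sets that cover $A$.

Consider the offline solution that rejects all subtrees rooted at marked children. It rejects at most an $i/L^2$ fraction of depth $i$, so its rejection cost is at most one. The remaining nodes have no conflicts. Thus $\mathrm{OPT}(U)\le2$.

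For the analysis, draw a path from the root to a leaf. At an actual node, follow its mark. At a sampled node, move to a fresh uniformly random child. The actual nodes on this path conflict pairwise. So the algorithm's production cost is at least the number of them that it accepts.

When the algorithm finishes with depth $i$, it has not seen the mark of any actual node at a smaller depth. Given all it has seen, the path's node at depth $i$ is therefore uniform. An accepted node at depth $i$ lies on the path with probability $L^{-2i}$, and a rejected node costs $L^{-2i}$.

Summing over the actual nodes, the expected cost is at least $(1-p)L$. The competitive ratio is at least $L/4=\Omega(\log\Delta/\log\log\Delta)$. □

## References

Argue, C.J., A. Frieze, A. Gupta, C. Seiler. 2022. Learning from a sample in online algorithms. *Advances in Neural Information Processing Systems* **35**.

Chawla, S., T. Dang. 2026. A constant-factor single-sample prophet inequality for subadditive valuations. arXiv:2611.31685.

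Elmachtoub, A.N., R. Levi. 2015. From cost sharing mechanisms to online selection problems. *Math. Oper. Res.* **40**(3) 542–557.

Elmachtoub, A.N., R. Levi. 2016. Supply chain management with online customer selection. *Oper. Res.* **64**(2) 458–473.

Feldman, M., O. Svensson, R. Zenklusen. 2016. Online contention resolution schemes. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Friedgut, E. 2008. On the measure of intersecting families, uniqueness and stability. *Combinatorica* **28**(5) 503–528.

Gupta, A., G. Kehne, R. Levin. 2024. Set covering with our eyes wide shut. *Proc. ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2304.02063.

Hebbar, A., R. Kumar, R. Levin, J. Naor, D. Panigrahi. 2026. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889.

Kaplan, H., D. Naori, D. Raz. 2020. Competitive analysis with a sample and the secretary problem. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

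Kaplan, H., D. Naori, D. Raz. 2022. Online weighted matching with a sample. *Proc. ACM-SIAM Symposium on Discrete Algorithms*.

Li, C. 2026. On $p$-spread measures. arXiv:2609.08967.

MacRury, C., T. Miyake, A. Toriello. 2026. Single sample prophet inequalities for the prize-collecting traveling salesman. arXiv:2612.40366.

O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

OpenAI. 2026. One sample suffices for matroid prophet inequalities against an almighty adversary. Preprint, github.com/openai/math.

Rubinstein, A. 2016. Beyond matroids: Secretary problem and prophet inequality with general constraints. *Proc. ACM Symposium on Theory of Computing*.

Shamir, A. 1979. How to share a secret. *Comm. ACM* **22**(11) 612–613.
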